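\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,xcolor,tcolorbox}
\usepackage[numbers]{natbib}
\newtcolorbox{result}[1]{colback=blue!5!white,colframe=gray!80!black,title={#1}}
\newtcolorbox{question}{colback=blue!5!white,colframe=gray!80!black}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{D_{TV}}
\newcommand{\dist}{\operatorname{dist}}

\title{OFMT: Super-Exponential Convergence for Every Prior via\\
\underline{O}ptimistic \underline{F}low-\underline{M}ap \underline{T}ree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When reward evaluations are expensive, a sampler is judged by how close it comes to the
reward-tilted target after $M$ of them. For bounded Lipschitz rewards, Ji et al.\ state a total
variation bound of $\mathcal O(\beta T^2M^{-1/4})$ for the Bootstrap Flow-Map Tree of depth $T$,
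and rejection sampling gives an exponential bound. We show that neither is the true rate. A
flow-map sampler with optimistic node selection (OFMT) has an error that is independent of $T$ and
decays faster than every exponential in $M$, for every prior. The rate is set by how well the
target can be quantized. We prove a lower bound in the same terms, prior by prior, against all
adaptive samplers, including those that know the prior. For every prior of infinite support, OFMT
needs at most $2+o(1)$ times the optimal budget as the error tends to zero. For regular priors of
intrinsic dimension $k$ and diameter $D$, the minimax error is $(1-e^{-\Theta(s)})^{M\pm1}$ up to a
constant factor at every temperature. Here $s=\beta\min\{R,LDM^{-1/k}\}$, with $R$ the range and
$L$ the Lipschitz constant of the reward.
\end{abstract}

\section{Introduction}
In molecular design and in personalized image generation, a pretrained model proposes a candidate
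cheaply, while scoring it may take an assay or a human judgment. The number of scores, called the
\emph{feedback budget}, then limits how well the model can be aligned with the reward.

Tree samplers were designed for this setting. Diffusion Tree Sampling \citep{jain} comes with an
asymptotic guarantee. The Bootstrap Flow-Map Tree (BFMT) of \citet{ji} builds a whole denoising
path with one network function evaluation (NFE). Its convergence theorem (Proposition 4.3 there)
bounds the error by $\mathcal O(\beta T^2M^{-1/4})$ for a bounded Lipschitz reward, under
regularity assumptions on the transition kernels and the visit counts.

Better rates are known outside the tree literature. For a reward in $[0,R]$, truncated rejection
sampling and its parameter-free variants have error at most $(1-e^{-\beta R})^M$
\citep{block,shin,kurennoy}. These bounds hold for every prior but do not use the Lipschitz
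condition. \citet{hb} use smoothness to obtain a super-exponential rate for the uniform prior on a
cube, without a matching lower bound. The prior of a generative model may be unbounded, singular
and of varying local dimension, and it is available only through samples. This leaves the
following question.

\begin{question}
\emph{For a given prior and a bounded Lipschitz reward, what error can be reached with $M$ reward
evaluations, and can one sampler come close to it for all priors?}
\end{question}

We answer it with the Optimistic Flow-Map Tree (OFMT). It keeps the single-NFE paths of BFMT and
replaces its selection rule by A* sampling \citep{astar} with a Lipschitz envelope
\citep{piyavskii,shubert}. These ingredients are known. The new results are the rate and the lower
bound.

\begin{result}{\textbf{Contributions}}
\begin{itemize}[itemsep=1pt,topsep=0pt,leftmargin=*]
\item \textbf{Super-Exponential Convergence}: For every prior, the $M$-th root of the error of OFMT
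tends to zero. The bound is explicit, does not involve $T$, and needs no assumption on kernels or
visit counts (Proposition 2).
\item \textbf{A Lower Bound for Each Prior}: The quantity that controls OFMT also limits every
adaptive sampler (Proposition 3).
\item \textbf{Near-Optimal Use of Feedback}: OFMT is optimal for every prior, budget and
temperature, up to a constant factor in $M$ and a factor $\mathcal O(d)$ in $\beta$. At high
accuracy it is within a factor $2+o(1)$ in $M$, with no change in $\beta$ (Corollaries 4 and 5).
\item \textbf{Sharp Rates}: For priors with polynomial quantization error, including regular priors
of any intrinsic dimension, we determine the $M$-th root of the minimax error up to constants
(Corollaries 5 and 6).
\end{itemize}
\end{result}

\section{Methodology: OFMT Framework}
\textbf{Background:} Let $p$ be a probability measure on $\R^d$, and let $\F(L,R)$ be the set of
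$L$-Lipschitz functions $r:\R^d\to[0,R]$. For an inverse temperature $\beta>0$ the target is
\[
\pi_r(dx)=Z^{-1}e^{\beta r(x)}\,p(dx),\qquad Z=\int e^{\beta r}\,dp\ \in[1,e^{\beta R}].
\]
A stochastic flow map \citep{diamond} draws $x_0\sim p$ from noise with one NFE. The bootstrap loop
of \citet{ji} fills in the intermediate states at no further cost, for any depth $T$. We use only
that independent root-to-leaf paths have independent leaves of law $p$.

An \emph{$M$-query sampler} is any randomized procedure that evaluates $r$ at no more than $M$
adaptively chosen points of $\R^d$ and outputs a point. It may know $p,\beta,L,R$ and may call the
generative model freely. BFMT is an example. The minimax error for the prior $p$ is
\[
\varepsilon_M(p,\beta)=\inf_{M\text{-query samplers}}\ \sup_{r\in\F(L,R)}
\TV(\text{law of the output}\parallel\pi_r).
\]

Our bounds use one geometric quantity. For a finite set $S$ put
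$\varrho(x,S)=\min\{R,L\dist(x,S)\}$, with $\varrho(x,\emptyset)=R$. For a probability measure
$\mu$ and $b>0$, define the \emph{exponential quantization error} $\Lambda_m$ and the function $h$
by
\begin{equation}\label{eq:lambda}
\Lambda_m(\mu,b)=\inf_{|S|\le m}\int\big(e^{b\varrho(x,S)}-1\big)\,\mu(dx),
\qquad h(y)=\frac{y}{1+y}.
\end{equation}
The error $\Lambda_m$ is nonincreasing in $m$. It tends to zero for every $\mu$, by dominated
convergence along a dense sequence of points. We often use that $h$ is increasing and that
\begin{equation}\label{eq:convex}
h(e^y-1)=1-e^{-y},\qquad a(e^y-1)\le e^{ay}-1\qquad(y\ge0,\ a\ge1).
\end{equation}

\medskip\noindent
\textbf{Proposed Approach:} Rejection sampling pays for every candidate that it discards. To do
better, we need to answer the following.

\begin{question}
How can earlier feedback rule out later candidates without evaluating them, and without biasing the
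output?
\end{question}

Let $t_1<t_2<\cdots$ be the arrival times of a Poisson process of rate one. Attach to the root a
sequence of independent paths with leaves $X_1,X_2,\ldots$, and give the $j$-th path the bonus
$G_j=-\log t_j$. If $\mathcal E$ is the set of leaves evaluated so far, the upper envelope of the
reward and the optimistic score of leaf $j$ are
\[
\bar r(x)=\min\Big\{R,\ \min_{i\in\mathcal E}\big(r(X_i)+L|x-X_i|\big)\Big\},
\qquad U_j=G_j+\beta\,\bar r(X_j).
\]

\paragraph{Optimistic Node Selection} Starting from $\mathcal E=\emptyset$, OFMT repeats two steps.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Select the leaf $j$ with the largest $U_j$, breaking ties by index.
\item If $j\in\mathcal E$ or $|\mathcal E|=M$, return $X_j$. Otherwise evaluate $r(X_j)$ and add
$j$ to $\mathcal E$.
\end{enumerate}
The first step scans the leaves in order and stops before the first $j$ with
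$G_j+\beta R<\max_{i<j}U_i$. A path is generated only when a scan first reaches it. Write $\hat
q_M$ for the law of the output. The next statement adapts the basic guarantee of A* sampling
\citep{astar}.

\begin{result}{\textbf{Proposition 1} (Optimistic Selection Realizes the Tilted Target)}
Let $r\in\F(L,R)$. With $M=\infty$, OFMT stops almost surely and its output has law $\pi_r$. For
every $M$, the number of NFEs has mean at most $e^{\beta R}/Z$ and exceeds an integer $B\ge0$ with
probability at most $(1-Ze^{-\beta R})^B$. Moreover,
$\TV(\hat q_M\parallel\pi_r)\le(1-Ze^{-\beta R})^M$.
\end{result}

So OFMT retains the guarantees of rejection sampling. Its advantage comes from a packing property.
Each evaluated leaf is the center of a ball whose radius is proportional to the amount by which the
leaf loses, and these balls are disjoint. Any $m$ reference points meet at most $m$ of them, and
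the number of balls that miss the reference points has a geometric tail. The reference points
appear only in the analysis, so the sampler benefits from the best choice without knowing it.

\begin{result}{\textbf{Proposition 2} (OFMT Convergence Rate)}
For every prior $p$, reward $r\in\F(L,R)$, depth $T$ and budget $M\ge1$, with
$\Lambda_m=\Lambda_m(\pi_r,6\beta)$,
\begin{align}
\TV(\hat q_M\parallel\pi_r)&\le\min_{0\le m<M}\ h(\Lambda_m)^{M-m},\label{eq:up1}\\
\TV(\hat q_M\parallel\pi_r)&\le2\prod_{i=1}^M h\Big(\frac{4M}{i}\,
\Lambda_{\lfloor i/2\rfloor}\Big).\label{eq:up2}
\end{align}
In particular, $\sup_{r\in\F(L,R)}\TV(\hat q_M\parallel\pi_r)^{1/M}\to0$ as $M\to\infty$.
\end{result}

\paragraph{Limits of Any Selection Rule} The same quantity gives a lower bound, which holds around
any base reward $r_0$. We turn a large quantization error into many disjoint perturbations of $r_0$
that can be switched on separately. Target probabilities depend on all the switches through $1/Z$,
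whereas an $M$-query sampler can read only $M$ of them.

\begin{result}{\textbf{Proposition 3} (Lower Bound for Every Prior)}
Let $p$ be any prior on $\R^d$, let $r_0\in\F(L/2,R/2)$, and put $\mu=\pi_{r_0}$. For every
$M\ge0$, with $N=M+1$,
\begin{align}
\varepsilon_M(p,\beta)&\ge\Big[\frac1{11}\,
h\Big(\frac1{16}\Lambda_{N+1}\big(\mu,\tfrac{\beta}{128d}\big)\Big)\Big]^{N},\label{eq:lo1}\\
\varepsilon_M(p,\beta)&\ge\frac1{44}\,
h\Big(\Lambda_{88N}\big(\mu,\tfrac{\beta}{10^6d}\big)\Big)^{N}.\label{eq:lo2}
\end{align}
\end{result}

The constants are not optimized. All proofs are in the Appendix.

\paragraph{Generalizability to Discrete Domain} The proofs of Propositions 1 and 2 use only the
triangle inequality. They hold on any separable metric space, for example on molecular strings with
the edit distance.

\section{Consequences and Results}
\paragraph{Optimality for Every Prior} OFMT sees the prior only through samples. It still competes
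with the best sampler designed for that prior.

\begin{result}{\textbf{Corollary 4} (Every Budget and Temperature)}
For every $p$, $\beta>0$ and $M\ge0$, OFMT run at inverse temperature $\beta$ satisfies
\[
\sup_{r\in\F(L,R)}\TV\big(\hat q_{89(M+1)}\parallel\pi_r\big)
\le44\,\varepsilon_M\big(p,\ 6\cdot10^6d\,\beta\big).
\]
\end{result}

\paragraph{High-Accuracy Result} As the error tends to zero, the change of temperature is no longer
needed. Let $Q_m=\inf_{|S|\le m}\int\varrho(x,S)\,p(dx)$ be the ordinary quantization error of the
prior. Let $M^*(\epsilon)$ be the least budget with $\varepsilon_M(p,\beta)\le\epsilon$. Let
$M^{\rm OFMT}(\epsilon)$ be the least budget at which OFMT has error at most $\epsilon$ on all of
$\F(L,R)$.

\begin{result}{\textbf{Corollary 5} (High Accuracy)}
Put $c=\beta/(11(2048d+\beta R))$ and $C=e^{7\beta R}/R$. For every prior and every $0\le m<M$,
\[
(c\,Q_{M+2})^{M+1}\le\varepsilon_M(p,\beta)
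\le\sup_r\TV(\hat q_M\parallel\pi_r)\le(C\,Q_m)^{M-m}.
\]
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=0pt,leftmargin=*]
\item If $p$ has infinite support, then
$\limsup_{\epsilon\to0}M^{\rm OFMT}(\epsilon)/M^*(\epsilon)\le2$.
\item If $Q_m=\Theta(m^{-a})$ with $a>0$, then the minimax error and the worst-case error of OFMT
both equal $\big(\Theta(M^{-a})\big)^M$. Both budgets are then
$(1+o(1))\frac{\log(1/\epsilon)}{a\log\log(1/\epsilon)}$.
\item Part (b) applies with $a=1/d$ to every prior that is not singular with respect to Lebesgue
measure and has a finite moment of some order greater than one.
\end{enumerate}
\end{result}

\paragraph{Effect of Intrinsic Dimension} Call $p$ \emph{$k$-regular} with constants $A\ge1$ and
$D>0$ if its support has diameter at most $D$ and
\[
A^{-1}(u/D)^k\le p(B(x,u))\le A(u/D)^k\qquad(x\in\operatorname{supp}p,\ 0<u\le D).
\]
Balls are open throughout. Examples are densities bounded above and below on a cube or on a compact
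$k$-dimensional submanifold.

\begin{result}{\textbf{Corollary 6} (Sharp Rate at Every Temperature)}
Let $p$ be $k$-regular, let $M\ge2$, and put $s=\beta\min\{R,\,LDM^{-1/k}\}$. There are $c,C>0$,
depending only on $k$ and $A$, such that
\[
\tfrac1{44}\,(1-e^{-cs})^{M+1}\le\varepsilon_M(p,\beta)
\le\sup_r\TV(\hat q_M\parallel\pi_r)\le2\,(1-e^{-Cs})^{M-1}.
\]
\end{result}

Neither the ambient dimension nor the depth appears. When $s$ is large, each evaluation reduces the
logarithm of the error by $e^{-\Theta(s)}$. When $s$ is small, it reduces it by
$\log(1/s)+\mathcal O(1)$.

\paragraph{Limitations} The upper bounds concern OFMT and not the original selection rule of BFMT,
although the lower bounds apply to both. OFMT needs valid bounds $L$ and $R$. Its rate is
super-exponential in feedback, while the number of NFEs is random, with the tail in Proposition 1.
When $LD\ge R$ and $\beta R\ge1$, the super-exponential regime of Corollary 6 begins at $M$ of
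order $(\beta LD)^k$, and the lower bound shows that this cannot be avoided.

The factor $d$ in \eqref{eq:lo2} cannot be replaced by $o(\sqrt d)$. Take a standard Gaussian
prior, $r_0=0$, $\beta=L=1$ and $R=\sqrt d$. For fixed $m$ and large $d$, half of the mass lies at
distance at least $\sqrt d/2$ from any $m$ points. Such a replacement would therefore give
$\varepsilon_M\ge1/44-o(1)$ for each fixed $M$. But \citet[Theorem 2]{vence} samples these targets
exactly with fewer than $164$ expected evaluations, so $\varepsilon_M\le164/M$. We do not close the
gap between $\sqrt d$ and $d$.

\subsection*{Related Work}
\paragraph{Tree-Based Samplers} \citet{jain} and \citet{ji} propagate terminal rewards through the
denoising tree by soft Bellman backups. The analysis of BFMT accumulates value errors over the
levels, which produces the factor $T^2$. OFMT branches only at the root and shares information
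between leaves through the envelope. Its selection rule is the optimistic rule of Lipschitz
optimization \citep{piyavskii,shubert}, applied to the Gumbel process of \citet{astar}. Packing
arguments for such rules are standard in optimization \citep{munos}. We combine one with the
Poisson structure of the losing leaves to bound the whole tail of the number of evaluations.

\paragraph{Rejection-Based Samplers} \citet{block}, \citet{shin} and \citet{kurennoy} study
selection from $M$ proposals. When the density ratio is at most $K$, the minimax error of that
problem is $(1-1/K)^M$. Proposition 2 shows that on Lipschitz rewards every exponential rate can be
improved.

The closest work is that of \citet{hb}. For the uniform prior on $[0,1]^d$ and a log-density of
$C^1$ norm at most $B$, they spend half of the budget on a surrogate and half on rejection. This
gives an error of order $(CBM^{-1/d})^{M/2+1}$ once the base is below one. They also treat higher
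smoothness and a stronger metric, which we do not. Their lower bounds for randomized samplers
concern the opposite regime, where $BM^{-1/d}$ is large. In total variation, Corollary 6 raises the
exponent to $M-1$ and shows that it cannot exceed $M+1$ on the Lipschitz class. Propositions 2 and
3 need no assumption on the prior.

\citet{achddou} bound the number of rejections when many samples are drawn from a H\"older density
on a cube, which is a different loss. For Gaussian priors and unit Lipschitz constant,
\citet{vence} shows that the optimal budget valid in all dimensions is $\Theta(\log(1/\epsilon))$.
That lower bound lets the dimension grow with the budget and, like ours, exploits the normalizing
constant. Our proof uses the polynomial method for decision trees \citep{nisan} and random ball
carving \citep{charikar}.

\paragraph{Conclusion} With a bounded Lipschitz reward, a flow-map sampler can converge
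super-exponentially in the feedback budget for every prior. Quantization determines the rate, and
optimistic selection comes close to the best possible budget without knowing the prior.

\subsection*{Reproducibility statement}
This paper is theoretical and reports no experiments. The Appendix contains the complete proofs.

\newpage
\appendix
\section*{Appendix: Theoretical Derivations}
Appendices \ref{app:exact} and \ref{app:rate} prove the upper bounds, Appendix \ref{app:lower} the
lower bound, and Appendix \ref{app:cor} the corollaries. We use the mapping theorem and the
exponential formula for Poisson processes \citep{kingman}. The latter says that
$\E\prod_y z(y)=\exp\int(z-1)\,d\nu$ for a process of intensity $\nu$ and a function $z\ge1$.

\section{Proof of Proposition 1}\label{app:exact}
\begin{proof}
Define the true scores $V_j=G_j+\beta r(X_j)$, their maximum $V^*$, and the gaps
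$\Delta_j=V^*-V_j$. The maximizer is almost surely unique. We call it the \emph{winner} and call
the other leaves \emph{losers}.

\paragraph{Step 1: The Law of the Winner and the Losers.}
The points $(t_j,X_j)$ form a Poisson process of intensity $dt\,p(dx)$. Put
$t'_j=t_jZe^{-\beta r(X_j)}$. By the mapping theorem, the points $(t'_j,X_j)$ form a Poisson
process of intensity $dt'\,\pi_r(dx)$. Since $V_j=\log Z-\log t'_j$, the winner is its first point.
The winner therefore has law $\pi_r$, and its time $\tau$ is exponential with mean one.

A loser has $\Delta_j=\log(t'_j/\tau)$. So, given $\tau$, the pairs $(X_j,\Delta_j)$ of the losers
form a Poisson process of intensity $\tau\nu$, where
\[
\nu(dx,d\Delta)=\pi_r(dx)\,e^{\Delta}\,d\Delta\qquad(\Delta>0).
\]
For a bounded measurable $g\ge0$, the region $\{\Delta\le g(x)\}$ has $\nu$-measure
$\lambda=\int(e^g-1)\,d\pi_r$. The number $N_g$ of losers in it is Poisson with mean $\tau\lambda$
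given $\tau$. Averaging over $\tau$ shows that it is geometric:
\begin{equation}\label{eq:geom}
\Pr(N_g\ge n)=h(\lambda)^n,\qquad \E N_g=\lambda.
\end{equation}

\paragraph{Step 2: Exactness.}
Consider the run with $M=\infty$. At all times $r\le\bar r\le R$, with $\bar r=r$ at the evaluated
leaves. A selected leaf $j$ has $U_j\ge U_i\ge V_i$ for all $i$, so $U_j\ge V^*$. This implies
\begin{equation}\label{eq:range}
\Delta_j\le\beta\big(R-r(X_j)\big).
\end{equation}
By \eqref{eq:geom}, only finitely many leaves satisfy \eqref{eq:range}, so the run stops. The
returned leaf has been evaluated, so $V_j=U_j\ge V^*$ and it is the winner.

Let $W$ be the number of losers evaluated in this run. The run uses $W+1$ evaluations, so it agrees
with the run of budget $M$ when $W<M$. Hence
\begin{equation}\label{eq:couple}
\TV(\hat q_M\parallel\pi_r)\le\Pr(W\ge M).
\end{equation}

\paragraph{Step 3: Cost.}
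A scan reaches leaf $j$ only if $G_j+\beta R\ge U_i\ge V_i$ for all $i<j$. Also
$G_j+\beta R\ge V_i$ for $i\ge j$, because the bonuses decrease. So every generated leaf satisfies
\eqref{eq:range}. For $g=\beta(R-r)$ we have $\lambda=e^{\beta R}/Z-1$ and
$h(\lambda)=1-Ze^{-\beta R}$. The number of NFEs is at most $1+N_g$, and $W\le N_g$. The remaining
claims follow from \eqref{eq:geom} and \eqref{eq:couple}.
\end{proof}

\section{Proof of Proposition 2}\label{app:rate}
\begin{proof}
We keep the notation of Appendix \ref{app:exact} and bound $\Pr(W\ge M)$ for the run with unlimited
budget.

\paragraph{Step 1: Evaluated Leaves Form a Packing.}
We claim that any two distinct evaluated leaves satisfy
\begin{equation}\label{eq:pack}
\Delta_i+\Delta_j\le6\beta L\,|X_i-X_j|.
\end{equation}
At any time, the excess $\xi=\bar r-r$ is $2L$-Lipschitz and vanishes at the evaluated leaves.
Every leaf has
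\[
U_j=V^*-\Delta_j+\beta\,\xi(X_j).
\]
Suppose $i$ is evaluated before $j$. When $j$ is selected for evaluation, $U_j\ge V^*$ and
$\xi(X_i)=0$. Thus
\[
\Delta_j\le\beta\,\xi(X_j)\le2\beta L|X_i-X_j|.
\]
When $i$ was selected for evaluation, $U_i\ge U_j$. With the excess at that earlier time,
\[
\Delta_i\le\Delta_j+\beta\big(\xi(X_i)-\xi(X_j)\big)\le4\beta L|X_i-X_j|.
\]
Adding the two bounds gives \eqref{eq:pack}.

\paragraph{Step 2: Comparison with One Reference Set.}
For a finite set $S$ let $\mathcal R(S)=\{(x,\Delta):\Delta\le6\beta\varrho(x,S)\}$. We claim that
\begin{equation}\label{eq:exceptions}
\text{at most $|S|$ evaluated losers lie outside }\mathcal R(S).
\end{equation}
By \eqref{eq:range}, an evaluated loser has $\Delta_j\le\beta R$. If it lies outside
$\mathcal R(S)$, then $\Delta_j>6\beta L|X_j-x|$ for some $x\in S$. Two losers with the same $x$
would contradict \eqref{eq:pack}. This proves \eqref{eq:exceptions}.

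If $W\ge M$ and $|S|\le m$, then $\mathcal R(S)$ contains at least $M-m$ losers. By
\eqref{eq:geom}, this has probability $h(\nu(\mathcal R(S)))^{M-m}$. The infimum of
$\nu(\mathcal R(S))$ over $|S|\le m$ is $\Lambda_m$, which proves \eqref{eq:up1}.

\paragraph{Step 3: Comparison at All Scales.}
Put $m_\ell=\lfloor M2^{-\ell}\rfloor$, and let $\ell\ge0$ range over the indices with
$m_\ell\ge1$. Fix numbers $\lambda_\ell>\Lambda_{m_{\ell+1}}$. Choose sets $S_\ell$ with
$|S_\ell|\le m_{\ell+1}$ and $\nu(\mathcal R(S_\ell))\le\lambda_\ell$. Define
\[
z_\ell=1+\frac{1}{2^{\ell+2}\lambda_\ell},\qquad
z(y)=\max\Big(\{1\}\cup\{z_\ell:\ y\in\mathcal R(S_\ell)\}\Big).
\]
Then $\int(z-1)\,d\nu\le\sum_\ell2^{-\ell-2}\le1/2$. By the exponential formula,
\[
\E\prod_{\text{losers }j}z(X_j,\Delta_j)\le\E\,e^{\tau/2}=2 .
\]

Suppose that $W\ge M$, and take $m_0=M$ evaluated losers. We remove them in stages, so that
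$m_\ell$ remain at the start of stage $\ell$. By \eqref{eq:exceptions}, at least
$m_\ell-m_{\ell+1}$ of these lie in $\mathcal R(S_\ell)$, and we remove exactly that many of them.
Each leaf removed at stage $\ell$ has $z\ge z_\ell$. The product above is therefore at least
$\prod_\ell z_\ell^{m_\ell-m_{\ell+1}}$. Markov's inequality gives
\[
\Pr(W\ge M)\le2\prod_\ell h\big(2^{\ell+2}\lambda_\ell\big)^{m_\ell-m_{\ell+1}} .
\]
Let each $\lambda_\ell$ decrease to $\Lambda_{m_{\ell+1}}$. For $m_{\ell+1}<i\le m_\ell$ we have
$2^\ell\le M/i$ and $\lfloor i/2\rfloor\le m_{\ell+1}$. This proves \eqref{eq:up2}.

\paragraph{Step 4: Super-Exponential Decay.}
Since $\pi_r\le e^{\beta R}p$, we have $\Lambda_m\le e^{\beta R}\Lambda_m(p,6\beta)$. The right
side tends to zero and does not depend on $r$. Now take $m=\lfloor M/2\rfloor$ in \eqref{eq:up1}.
\end{proof}

\section{Proof of Proposition 3}\label{app:lower}
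Fix $r_0\in\F(L/2,R/2)$, $\mu=\pi_{r_0}$ and $N=M+1$. The \emph{weight} of a function
$\phi\in\F(L/2,R/2)$ is $\int(e^{\beta\phi}-1)\,d\mu$. A family of such functions is called a
family of \emph{switches} if the sets $\{\phi>0\}$ are pairwise disjoint. A finite sum of switches
equals their maximum. It therefore lies in $\F(L/2,R/2)$, and its weight is the sum of their
weights.

\begin{result}{\textbf{Lemma 7} (Switches Force an Error)}
Suppose there are $m$ switches, each of weight at least $\lambda>0$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=0pt,leftmargin=*]
\item If $m=N+1$, then $\varepsilon_M(p,\beta)\ge\big(h(N\lambda)/11\big)^N$.
\item If $m=88N$, then $\varepsilon_M(p,\beta)\ge\frac1{44}\,h(N\lambda/11)^N$.
\end{enumerate}
\end{result}

\begin{proof}
Multiply each switch by a constant in $(0,1]$ so that its weight is exactly $\lambda$. Keep the $n$
switches $\phi_1,\dots,\phi_n$ with the smallest values of $\mu(\phi>0)$, where $n=N$ in (a) and
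$n=44N$ in (b). The set $E$ on which they all vanish has $\mu(E)\ge1-n/m$. This is $1/(N+1)$ in (a)
and $1/2$ in (b).

For $I\subseteq\{1,\dots,n\}$ let $r_I=r_0+\sum_{i\in I}\phi_i\in\F(L,R)$. Then
\[
F(I):=\pi_{r_I}(E)=\frac{\mu(E)}{1+\lambda|I|}.
\]
Fix an $M$-query sampler with worst-case error $\eta$. Let $P(I)$ be the probability that it
outputs a point of $E$ under $r_I$, so that $|P-F|\le\eta$. For a set function $H$ write
\[
\hat H(I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}H(J).
\]
This is the coefficient of $\prod_{i\in I}b_i$ when $H$ is written as a multilinear polynomial in
the membership bits $b_1,\dots,b_n$. For $|I|=\ell$,
\begin{equation}\label{eq:diff}
2^\ell\eta\ge|\hat F(I)|-|\hat P(I)|.
\end{equation}

\paragraph{Step 1: The Target Has Large Coefficients.}
Let $|I|=\ell\ge1$. The identity $1/(1+j\lambda)=\int_0^1v^{j\lambda}\,dv$ and the bound
$\ell!\ge(\ell/e)^\ell$ give
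\begin{equation}\label{eq:target}
|\hat F(I)|=\mu(E)\int_0^1(1-v^\lambda)^\ell\,dv
=\mu(E)\prod_{i=1}^\ell\frac{i\lambda}{1+i\lambda}
\ge\mu(E)\Big(\frac{h(\ell\lambda)}{e}\Big)^\ell .
\end{equation}

\paragraph{Step 2: The Sampler Has Small Coefficients.}
At any point, the value of $r_I$ depends on at most one bit. Once the internal randomness is fixed,
the event that the output lies in $E$ is thus decided by a decision tree of depth at most $M$. Pad
the tree so that every branch reads exactly $M$ distinct bits.

There are $\binom Mj$ branches on which exactly $j$ answers equal one. The indicator of such a
branch is a product of $j$ factors $b_i$ and $M-j$ factors $1-b_i$. It has $\binom{M-j}{\ell-j}$
monomials of degree $\ell$, each with coefficient $\pm1$. Summing over branches and averaging over
the randomness gives
\[
\sum_{|I|=\ell}|\hat P(I)|\le\sum_j\binom Mj\binom{M-j}{\ell-j}=2^\ell\binom M\ell .
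\]
In particular $\hat P(I)=0$ when $|I|=N$. In case (b), for each $\ell\le N$ some $I$ of size $\ell$
satisfies
\[
|\hat P(I)|\le2^\ell\binom M\ell\Big/\binom n\ell\le(2M/n)^\ell\le22^{-\ell}.
\]

\paragraph{Step 3: Choice of the Degree.}
Taking $\ell=N$ in \eqref{eq:diff} and \eqref{eq:target} gives
\[
\eta\ge\mu(E)\big(h(N\lambda)/(2e)\big)^N.
\]
Part (a) follows, because $N+1\le2^N$ and $4e<11$. Part (b) follows when $N\lambda\le1$, because
then $h(N\lambda)/(2e)\ge N\lambda/11\ge h(N\lambda/11)$.

It remains to prove (b) when $N\lambda>1$. Take $\ell=\lceil1/\lambda\rceil\le N$, so that
$h(\ell\lambda)\ge1/2$. Since $22>8e$, we have $22^{-\ell}\le\frac14(2e)^{-\ell}$. Hence
\[
\eta\ge2^{-\ell}\Big(\tfrac12(2e)^{-\ell}-22^{-\ell}\Big)\ge\tfrac14(4e)^{-\ell}
\ge\tfrac1{44}\,11^{-1/\lambda}.
\]
By concavity, $\log(1+11y)\ge y\log12$ on $[0,1]$. With $y=1/(N\lambda)$ this gives
$h(N\lambda/11)^N\le12^{-1/\lambda}$, which proves (b).
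\end{proof}

\begin{result}{\textbf{Lemma 8} (Quantization Error Yields Switches)}
For every $m\ge1$ there are $m$ switches, each of weight at least
$\lambda=\Lambda_m\big(\mu,\frac{\beta}{128d}\big)/(8m)$.
\end{result}

\begin{proof}
We may assume $\lambda>0$. Rescale $\R^d$ so that $L=1$, and put $u_i=2^{-i}R$ for $i\ge0$. Call a
ball $B(x,u_i)$ \emph{heavy} if
\[
(e^{\beta u_i/2}-1)\,\mu(B(x,u_i))\ge\lambda .
\]
Since $\mu$ has mass one, only finitely many radii admit heavy balls.

\paragraph{Step 1: Select Heavy Balls.}
Go through these radii in increasing order. At each radius, keep selecting heavy balls $B(x,u)$
whose doubles $B(x,2u)$ are disjoint from the doubles selected so far. If $m$ balls are ever
selected, the functions $\frac12\min\{u,(2u-|\cdot-x|)_+\}$ are the required switches.

Otherwise let $S$ be the set of selected centers, so $|S|<m$. The double of any heavy ball $B(x,u)$
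meets the double of a selected ball of radius at most $u$. Therefore
\begin{equation}\label{eq:light}
B(x,u_i)\text{ is not heavy whenever }\dist(x,S)\ge4u_i .
\end{equation}

\paragraph{Step 2: Carve Each Layer into Separated Pieces.}
The layers $\Omega_i=\{x:u_i/2<\varrho(x,S)\le u_i\}$, $i\ge0$, partition $\R^d\setminus S$. Fix
$i$, and put $v=u_i/16$ and $\delta_i=v/(4d)$. Take a Poisson process of centers with arrival
times, with Lebesgue intensity on $\R^d\times(0,\infty)$. For $x\in\Omega_i$, consider the earliest
center in $B(x,v+\delta_i)$. Assign $x$ to this center if it lies in $B(x,v-\delta_i)$.

The earliest center is uniform in $B(x,v+\delta_i)$, so $x$ is assigned with probability
\[
\Big(\frac{v-\delta_i}{v+\delta_i}\Big)^d\ge1-\frac{2d\delta_i}{v}=\frac12 .
\]
Fix a realization in which the assigned points have measure at least $\mu(\Omega_i)/2$. A
\emph{piece} is a nonempty set of all points assigned to one center. There are countably many
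pieces.

Suppose $x$ is assigned to $c$ and $x'$ to a later center. Then $|x-c|<v-\delta_i$ and
$|x'-c|\ge v+\delta_i$. So points in distinct pieces of a layer are more than $2\delta_i$ apart.

\paragraph{Step 3: Build Switches of Small Weight.}
To a piece $K$ of layer $i$ attach the function
\[
\phi_K=\tfrac12\big(\delta_i-\dist(\cdot,K)\big)_+\in\F(1/2,R/2).
\]
Within one layer these functions are positive on disjoint sets. The function $\varrho(\cdot,S)$ is
$1$-Lipschitz, so layers $i$ and $i'\ge i+2$ are at distance at least
$u_i/4>\delta_i+\delta_{i'}$. Hence the functions from the even layers form a family of switches,
and so do those from the odd layers.

For any $x\in K$, the set $\{\phi_K>0\}$ lies in $B(x,2v)=B(x,u_{i+3})$, and
$\phi_K\le u_{i+3}/2$. Since $\dist(x,S)>4u_{i+3}$, \eqref{eq:light} shows that $\phi_K$ has weight
less than $\lambda$.

On $K$ we have $\phi_K=\delta_i/2=u_i/(128d)\ge\varrho(\cdot,S)/(128d)$. The total weight over all
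layers is therefore at least
\[
\sum_i\frac{\mu(\Omega_i)}2\big(e^{\beta u_i/(128d)}-1\big)
\ge\frac12\int\big(e^{\beta\varrho(x,S)/(128d)}-1\big)\,\mu(dx)\ge4m\lambda .
\]

\paragraph{Step 4: Group the Switches.}
One of the two parities has total weight at least $2m\lambda$. List its switches, and add them up
in order until the weight first reaches $\lambda$. The resulting finite sum has weight in
$[\lambda,2\lambda)$. Repeating this on the rest of the list produces $m$ sums with disjoint
positivity sets, as required.
\end{proof}

\begin{proof}[Proof of Proposition 3]
Apply Lemma 8 with $m=N+1$. Then $N\lambda\ge\Lambda_{N+1}(\mu,\frac\beta{128d})/16$, and Lemma
7(a) gives \eqref{eq:lo1}.

Next apply Lemma 8 with $m=88N$. By \eqref{eq:convex} and $128\cdot7744<10^6$,
\[
\frac{N\lambda}{11}=\frac{\Lambda_{88N}(\mu,\frac\beta{128d})}{7744}
\ge\Lambda_{88N}\big(\mu,\tfrac\beta{10^6d}\big).
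\]
Lemma 7(b) gives \eqref{eq:lo2}.
\end{proof}

\section{Proofs of Corollaries 4, 5 and 6}\label{app:cor}
\begin{proof}[Proof of Corollary 4]
Fix $r\in\F(L,R)$, and put $N=M+1$, $\beta'=6\cdot10^6d\beta$ and $r_0=(\beta/\beta')r$. Then
$r_0\in\F(L/2,R/2)$, and its target at inverse temperature $\beta'$ is $\pi_r$. Use \eqref{eq:up1}
with $m=88N$, and then \eqref{eq:lo2} at $\beta'$:
\[
\TV(\hat q_{89N}\parallel\pi_r)\le h\big(\Lambda_{88N}(\pi_r,6\beta)\big)^N
\le44\,\varepsilon_M(p,\beta').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary 5]
For $0\le y\le R$ we have $by\le e^{by}-1\le e^{bR}y/R$. Together with $\pi_r\le e^{\beta R}p$,
this gives
\[
\Lambda_m(p,b)\ge b\,Q_m,\qquad \Lambda_m(\pi_r,6\beta)\le C\,Q_m .
\]
The upper bound follows from \eqref{eq:up1}. The lower bound follows from \eqref{eq:lo1} with
$r_0=0$, using $Q_{M+2}\le R$ in the denominator of $h$.

(a) If the support is infinite, then $Q_m>0$ for all $m$. So $M:=M^*(\epsilon)\to\infty$ as
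$\epsilon\to0$, and $Q:=Q_{M+2}\to0$. Fix $\eta>0$. For small $\epsilon$, OFMT with budget
$M+2+\lceil(1+\eta)(M+1)\rceil$ has error at most
\[
(CQ)^{(1+\eta)(M+1)}\le(cQ)^{M+1}\le\varepsilon_M(p,\beta)\le\epsilon .
\]
Now let $\eta\to0$.

(b) The lower bound is at least $(c'M^{-a})^M$ for some $c'>0$. For the upper bound, there is a
constant $C'$ with $CQ_{\lfloor i/2\rfloor}\le C'i^{-a}$ for all $i\ge1$. By \eqref{eq:up2} and
$M!\ge(M/e)^M$, the error of OFMT is at most
\[
2\prod_{i=1}^M4C'M\,i^{-1-a}\le2\big(4C'e^{1+a}M^{-a}\big)^M .
\]
Both errors thus have logarithm $-aM\log M+\mathcal O(M)$, and inverting gives the budgets.

(c) By Zador's theorem \citep[Theorem 6.2]{graf}, a finite moment of order greater than one implies
that $\inf_{|S|\le m}\int\dist(x,S)\,dp=\mathcal O(m^{-1/d})$. This bounds $Q_m$ from above. A
prior that is not singular dominates a positive multiple of Lebesgue measure on some set of finite
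positive volume. For a small constant $c'$, any $m$ balls of radius $c'm^{-1/d}$ cover at most half
of that set. Hence $Q_m=\Omega(m^{-1/d})$.
\end{proof}

\begin{proof}[Proof of Corollary 6]
\emph{Upper bound.} For $u\le2D$, a $u$-separated subset of the support has at most $A(2D/u)^k$
points, since the balls of radius $u/2$ around them are disjoint. So for each $m\ge1$, some set of
at most $m$ points is within $2D(A/m)^{1/k}$ of every point of the support. (If this radius exceeds
$2D$, one point suffices.) For $2\le i\le M$ we have $\lfloor i/2\rfloor\ge i/3$, and therefore
\[
\Lambda_{\lfloor i/2\rfloor}(\pi_r,6\beta)\le\exp\big(12(3AM/i)^{1/k}s\big)-1 .
\]
Bound the first factor of \eqref{eq:up2} by one. By \eqref{eq:convex}, the $i$-th factor is at most
$1-e^{-a_is}$, where $a_i=48(3A)^{1/k}(M/i)^{1+1/k}$.

The function $y\mapsto\log(1-\exp(-e^y))$ is concave, because its derivative $x/(e^x-1)$ at $x=e^y$
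is decreasing. By Jensen's inequality, replacing $a_2,\dots,a_M$ by their geometric mean can only
increase the product. Since $M!\ge M^Me^{1-M}$, this mean is at most $C=48(3A)^{1/k}e^{1+1/k}$.

\emph{Lower bound.} Take $r_0=0$, $m=88(M+1)\le176M$ and $u=\frac14D(Am)^{-1/k}$. The balls of
radius $4u$ around a maximal $4u$-separated subset of the support cover the support. Each has mass
at most $1/m$, so the subset has at least $m$ points. Around $m$ of these points $x$, define the
switches
\[
\phi_x=\tfrac12\min\{R,\ Lu,\ L(2u-|\cdot-x|)_+\}.
\]
On $B(x,u)$ we have $\beta\phi_x\ge c_1s$ with $c_1=\frac18(176A)^{-1/k}$, and this ball has mass
at least $4^{-k}A^{-2}/m$. So Lemma 7(b) applies with
\[
\frac{(M+1)\lambda}{11}=c_2\big(e^{c_1s}-1\big),\qquad c_2=\frac{4^{-k}A^{-2}}{968}.
\]
By \eqref{eq:convex}, $h\big(c_2(e^{c_1s}-1)\big)\ge1-e^{-c_1c_2s}$. This gives the claim with
$c=c_1c_2$.
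\end{proof}

\end{document}
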